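# Exact Calibration at the Cost of Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a cross-validation procedure for predictive inference that is exactly calibrated: for every learning algorithm and every exchangeable sample, the p-value of the test point is uniformly distributed. Its prediction sets thus have coverage exactly $1-\alpha$ at all levels, and it yields calibrated predictive distributions. Cross-conformal prediction, CV+ and the jackknife+ guarantee only about $1-2\alpha$. Our procedure fits $K$ models, for any constant $K\ge3$, and none of them uses the test point. For a stable learner, its calibration error has the same limit law as if $n$ fresh calibration points were available. A second version needs no stability. It makes any heuristic p-value exact, at a cost governed by the true and cross-validated calibration errors of the heuristic.

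We also determine how many points must be left out. An exact method based on leave-one-out fits can hardly improve on split conformal prediction with a single calibration point, whatever the sample size. With leave-two-out fits, exact coverage and consistency can be achieved together.

## 1 Introduction

Many applications of learning require a statement of uncertainty along with each prediction. Conformal prediction [17] supplies one for any learning algorithm. Given training points $Z_1,\dots,Z_n$, it assigns a p-value $p(x,y)$ to each candidate label $y$ of a test object $x$. A method is *exactly calibrated* if $p(Z_{n+1})$ is uniform on $[0,1]$ whenever the $n+1$ points are exchangeable. The set $\{y:p(x,y)>\alpha\}$ then covers the test label with probability exactly $1-\alpha$. Exactness matters most when $p$ serves as a predictive distribution function, since neither direction of error is then safe.

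Two classical constructions are exactly calibrated. *Full conformal prediction* retrains the learner for every test object and candidate label, which is usually infeasible. *Split conformal prediction* [13] trains once and calibrates on $h$ held-out points. Its p-values have errors of order $h^{-1/2}$, so accuracy is paid for with training data.

Vovk [16] proposed *cross-conformal prediction* to avoid both costs. It averages the split conformal p-values of $K$ folds, so that every point is used for both training and calibration. The average is no longer calibrated [10, 16], and neither are the resulting predictive distributions [18]. Barber, Candès, Ramdas and Tibshirani [2] introduced the closely related jackknife+ and CV+. They proved coverage $1-2\alpha$ and $1-2\alpha-\sqrt{2/n}$, respectively, and showed that the factor of 2 is tight for the jackknife+.

The known remedies give up efficiency or exactness. The jackknife-minmax [2] guarantees coverage at least $1-\alpha$ with $n$ fits, but its authors find it generally too conservative. Stability assumptions give coverage near $1-\alpha$, with a slack that depends on the stability parameters [2]. Gasparin and Ramdas [9] shrink the cross-conformal set while keeping the $1-2\alpha$ guarantee. Bhattacharyya, Zhang and Barber [4] extend the jackknife+ argument to other approximations of full conformal prediction, and again use stability to sharpen it. Randomization can strengthen the one-sided guarantee of the jackknife+ [20]. These works leave open whether the exact calibration of the split method can be combined with the cost and accuracy of cross-validation.

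We show that it can.

1. With $K$ fits, as in CV+, we obtain an exactly uniform p-value for every learner, whether or not it is stable, symmetric or deterministic (Theorem 1).
2. For every learner, the miscoverage conditional on the training data is $\alpha\pm O(\sqrt{K\log K/n})$ with high probability (Theorem 2). The corresponding bound for CV+ has $2\alpha$ in place of $\alpha$ [5, Theorem 4].
3. For stable learners, this conditional miscoverage has asymptotic variance $\alpha(1-\alpha)/n$ (Theorem 3). Split conformal prediction with the same model has $K$ times this variance.
4. Without stability, a nested version is as accurate as cross-validation itself, up to constants and an additive $O(n^{-1/2})$. It uses $o(n)$ fits, each of which omits $O(\sqrt n\log n)$ points (Theorem 4 and Corollary 1).
5. For $\alpha<1/2$, no method based on leave-one-out fits is both exact and consistent, while leave-two-out fits suffice (Theorems 5 and 6).

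In our algorithm the test point joins one of the folds, and that fold is compared with each other fold under a model trained on neither. Such comparisons need not be transitive, but each is antisymmetric, so their sum has mean zero. We use this sum to cancel the sampling error of the split conformal p-value.

Section 2 fixes the notation. Section 3 presents the algorithms and proves their guarantees. Section 4 relates the technique to earlier work. Section 5 proves the lower bound and shows that it is sharp.

## 2 Preliminaries

We write $\|\cdot\|$ for the supremum norm and $\mathrm{id}$ for the identity function on $[0,1]$. Logarithms are natural.

### 2.1 Scores and Oracle p-Values

The points $Z_1,\dots,Z_{n+1}$ are exchangeable, and $Z_{n+1}$ is the test point. A *learner* maps a sequence of points to a real *score function* $s$, such as $s(x,y)=|y-\hat\mu(x)|$. It may be randomized, with an independent seed for each fit.

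To break ties, every point carries an independent uniform tag. We write $z\succ_s z'$ if $s(z)>s(z')$, or if the scores are equal and $z$ has the larger tag. A candidate $z$ for the test point always has a tag different from those in the sample.

When the data are i.i.d., $Z$ denotes a further independent point. The *oracle p-value* of $s$ is then
$$U_s(z)=\Pr[Z\succ_s z\mid s].$$
Given $s$, the variable $U_s(Z)$ is uniform on $[0,1]$.

We measure the accuracy of a p-value function $p$ by $\sup_z|p(z)-U_s(z)|$. The *conditional miscoverage* $m(\alpha)$ is the probability that $p(Z)\le\alpha$, given the training data and the internal randomness of the method. If $\sup_z|p(z)-U_s(z)|\le\varepsilon$, then $|m(\alpha)-\alpha|\le\varepsilon$ for all $\alpha$.

### 2.2 Folds

Fix $3\le K\le n+1$ and let $h=\lfloor(n+1)/K\rfloor$. Fix disjoint index sets $I_0,\dots,I_{K-1}$ of size $h$ with $n+1\in I_0$. The other $h-1$ points of fold 0 are the *companions* of the test point. Fewer than $K$ points remain. They are appended to every training sequence and play no other role.

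Let $\tau$ be uniform on $[0,1]$ and independent of everything else. For a score function $s$ fitted without fold 0, the split conformal p-value is
$$V_s(z)=\frac{\#\{\text{companions } Z_i: Z_i\succ_s z\}+\tau}{h}.$$

### 2.3 Empirical Processes

A *uniform empirical process of size $h$* is a function $B=F-\mathrm{id}$, where $F$ is the empirical distribution function of $h$ independent uniform variables. We use two standard facts.

* **(E1)** $\Pr[\|B\|>\varepsilon]\le2e^{-2h\varepsilon^2}$ [8, 11].
* **(E2)** For every $\varepsilon>0$,
$$\lim_{a\to0}\limsup_{h\to\infty}\Pr\Big[\sup_{|u-v|\le a}\sqrt h\,|B(u)-B(v)|>\varepsilon\Big]=0$$
[15, Chapters 18–19]. In particular, $\sup_{|u-v|\le a_h}|B(u)-B(v)|=o_P(h^{-1/2})$ for any random $a_h=o_P(1)$.

## 3 Algorithms for Exact Calibration

Both algorithms compute, for each candidate $z$, a continuous distribution function $G$ on $[0,1]$. They then apply $G^{-1}(v)=\min\{u:G(u)\ge v\}$ to a split conformal p-value.

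### 3.1 Description

For a bounded function $\varphi$ on $[0,1]$, form the Lipschitz envelopes
$$\varphi^+(u)=\sup_v\big\{\varphi(v)-\tfrac12|u-v|\big\},\qquad \varphi^-(u)=\inf_v\big\{\varphi(v)+\tfrac12|u-v|\big\}.$$
Let $\Lambda\varphi(u)$ be $\frac12(\varphi^+(u)+\varphi^-(u))$, clipped to the interval with endpoints $\pm\frac12\min(u,1-u)$.

**Algorithm 1.** Fit $s_0$ on all folds except fold 0. For $l=1,\dots,K-1$, fit $s_l$ on all folds except folds 0 and $l$. Given a candidate $z$, put it in fold 0 in place of $Z_{n+1}$ and proceed as follows.

1. For each $l\ge1$, sort the $2h$ points of folds 0 and $l$ in decreasing order of $\succ_{s_l}$. Among the first $j$ of them, let $W_l(j)$ be the number from fold 0 minus the number from fold $l$. Set $\varphi_l(u)=W_l(\lfloor2hu\rfloor)/(2h)$.
2. Output $p(z)=G^{-1}(V_{s_0}(z))$, where
$$G=\mathrm{id}+\frac2K\sum_{l=1}^{K-1}\Lambda\varphi_l. \tag{1}$$

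The second algorithm takes a learner that outputs a heuristic p-value function $\pi$ with values in $(0,1]$. The heuristic may come from the bootstrap, a Bayesian model or ordinary cross-validation, and it needs no guarantee of its own.

**Algorithm 2.** For $l=1,\dots,K-1$, fit $\pi_l$ on all folds except folds 0 and $l$. Let $F_l$ be the empirical distribution function of the values of $\pi_l$ on fold $l$. Given a candidate $z$, put it in fold 0, and let $F_0$ be the empirical distribution function of the values of $\pi_1$ on fold 0. Output $p(z)=G^{-1}(V_{-\pi_1}(z))$, where
$$G=\mathrm{id}+\Lambda(F_0-\mathrm{id})-\frac1{K-1}\sum_{l=1}^{K-1}\Lambda(F_l-\mathrm{id}). \tag{2}$$

### 3.2 Calibration and Accuracy Guarantees

**Theorem 1 (Exact calibration).** *For either algorithm, any learner and any exchangeable data, $p(Z_{n+1})$ is uniform on $[0,1]$.*

*Moreover, $p$ is monotone. Let $z$ and $z'$ have the same tag. Then $p(z')\le p(z)$ if $s_l(z')\ge s_l(z)$ for all $l$ in Algorithm 1, or if $\pi_1(z')\le\pi_1(z)$ in Algorithm 2.*

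For real labels, run Algorithm 1 with $s(x,y)=\hat\mu(x)-y$. Then $y\mapsto p(x,y)$ is a nondecreasing, exactly calibrated randomized predictive distribution. The set $\{y:\alpha/2<p(x,y)\le1-\alpha/2\}$ is an interval with coverage exactly $1-\alpha$.

The remaining theorems of this section assume i.i.d. data. We write $U_l$ for $U_{s_l}$.

**Theorem 2 (Accuracy for arbitrary learners).** *For any learner and $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 1 satisfies*
$$\sup_z|p(z)-U_0(z)|\le3\sqrt{\frac{\log(4K/\beta)}{2h}}+\frac4h .$$

**Theorem 3 (Oracle accuracy for stable learners).** *Fix $K$ and let $n\to\infty$. The distribution and the learner may depend on $n$. Suppose that*
$$\delta:=\max_l\mathbb E|U_l(Z)-U_0(Z)|\to0 .$$
*Then there is a uniform empirical process $\bar B$ of size $Kh$ such that Algorithm 1 satisfies*
$$\sup_z\big|p(z)-U_0(z)-\bar B(U_0(z))\big|=o_P(n^{-1/2}).$$
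*In particular, $\sqrt n\,(m(\alpha)-\alpha)$ converges in law to $N(0,\alpha(1-\alpha))$ for each $\alpha\in(0,1)$.*

No rate is required for $\delta$. Calibrating $s_0$ on $n$ additional points would produce an error of the same form. The limit is optimal: for a learner that returns a fixed score, approximating $U_0$ means estimating a distribution function, and the empirical one is asymptotically minimax [8].

For Algorithm 2, define the true and the cross-validated calibration errors of the heuristic:
$$\kappa_l=\sup_u\big|\Pr[\pi_l(Z)\le u\mid\pi_l]-u\big|,\qquad \hat\kappa=\Big\|\frac1{K-1}\sum_{l=1}^{K-1}F_l-\mathrm{id}\Big\| .$$

**Theorem 4 (Accuracy without stability).** *For any heuristic, Algorithm 2 satisfies*
$$\mathbb E\sup_z|p(z)-\pi_1(z)|\le2\,\mathbb E\hat\kappa+24\,\mathbb E\kappa_1+\frac{32\log h+62}{h}.$$

Recalibrating $\pi_1$ by the split method introduces an error of order $h^{-1/2}$, even if $\pi_1$ is perfect. Here the explicit dependence on the fold size is only $(\log h)/h$.

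Ordinary cross-validation gives a natural heuristic for any score learner when $K\ge4$. Run cross-validation within the $K-2$ folds on which $s_l$ is trained, and let
$$\hat S_l(r)=\frac{1+\#\{\text{resulting held-out scores}\ge r\}}{1+(K-2)h},\qquad \pi_l=\hat S_l\circ s_l .$$
Say that *cross-validation is $\eta$-accurate* if there is a continuous survival function $S$ such that, with probability at least $1-\eta$, all of the following are uniformly within $\eta$ of $S$:

* the functions $\hat S_l$;
* the survival functions of $s_l(Z)$ given $s_l$, for $l\ge1$;
* the empirical survival function of the pooled scores $s_l(Z_i)$, for $i\in I_l$ and $l\ge1$.

This condition concerns only distributions of scores. The fitted models may disagree on individual points.

**Corollary 1.** *With this heuristic, Algorithm 2 is exactly calibrated and uses $K(K-1)/2$ fits. If cross-validation is $\eta$-accurate, then*
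$$\mathbb E\sup_z|p(z)-U_1(z)|=O\big(\eta+\log(2h)/h\big).$$
*For $K=\lfloor\sqrt n/\log n\rfloor$, the error is $O(\eta+n^{-1/2})$, there are $O(n/\log^2n)$ fits, and each omits $O(\sqrt n\log n)$ points.*

### 3.3 Analyzing the Correction

The first lemma shows that $G$ may depend on the calibration fold, provided that it does so symmetrically and is unbiased.

**Lemma 1.** *Let $s$ be fitted without fold 0. Let $G$ be a continuous distribution function on $[0,1]$ determined by $Z_1,\dots,Z_{n+1}$ and the seeds. Suppose that $G$ is invariant under permutations of fold 0, and that $\mathbb E\,G(u)=u$ for all $u$. Then $G^{-1}(V_s(Z_{n+1}))$ is uniform.*

*Proof.* Apply an independent uniformly random permutation to fold 0. This preserves the law of the data and leaves $s$ and $G$ unchanged. Given the original data and the seeds, the point that lands in position $n+1$ has a uniform rank within the fold. Hence $V=V_s(Z_{n+1})$ is uniform and independent of $G$, and
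$$\Pr[G^{-1}(V)\le u]=\Pr[V\le G(u)]=\mathbb E\,G(u)=u.\qquad\square$$

Define the *excess* of a function by
$$e(\varphi)=\sup_{u,v}\big\{|\varphi(u)-\varphi(v)|-\tfrac12|u-v|\big\}\ge0 .$$

**Lemma 2.** *Let $\varphi$ be bounded, with $\varphi(0)=\varphi(1)=0$.*

1. *$\Lambda\varphi$ is $\frac12$-Lipschitz and vanishes at 0 and 1.*
2. *$\Lambda(-\varphi)=-\Lambda\varphi$, and $\varphi\le\psi$ implies $\Lambda\varphi\le\Lambda\psi$.*
3. *$\|\Lambda\varphi\|\le\|\varphi\|$ and $\|\Lambda\varphi-\varphi\|\le e(\varphi)$.*

*Proof.* Suprema, infima and averages of $\frac12$-Lipschitz functions are $\frac12$-Lipschitz, and the clipping interval is $\{0\}$ at both ends. This gives part 1. Part 2 holds because $(-\varphi)^\pm=-\varphi^\mp$, the clipping is symmetric, and every step preserves order.

Both envelopes are bounded by $\|\varphi\|$, and clipping does not increase absolute values. This gives the first bound in part 3. For the second, write $e=e(\varphi)$. We have
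$$\varphi-e\le\varphi^-\le\varphi\le\varphi^+\le\varphi+e,$$
so the average of the envelopes at $u$ lies in $J=[\varphi(u)-e,\varphi(u)+e]$. Taking $v\in\{0,1\}$ in the definition of $e$ shows that $J$ meets the clipping interval. The clipped value therefore stays in $J$. $\square$

**Lemma 3.** *A uniform empirical process $B$ of size $h$ satisfies $\mathbb E\,e(B)\le(4\log h+7)/h$.*

*Proof.* Let $C$ be the number of sample points in a fixed interval, and let $\mu=\mathbb EC$. Then $\mathbb E\exp(\lambda C)\le\exp(\mu(\exp(\lambda)-1))$. Markov's inequality with $\lambda=\pm\frac12$ gives
$$\Pr[|C-\mu|\ge\mu/2+t]\le2\exp(-t/2).$$
Let $X$ be the maximum of $(|C-\mu|-\mu/2)_+$ over the at most $h^2$ intervals whose endpoints are multiples of $1/h$. A union bound and integration give $\mathbb EX\le2\log(2h^2)+2$.

Every interval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/h$. Hence $h\,e(B)\le X+3$. $\square$

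### 3.4 Exact Calibration

We prove Theorem 1. By part 1 of Lemma 2, in both (1) and (2) the function $G-\mathrm{id}$ is 1-Lipschitz and vanishes at the endpoints. So $G$ is always a continuous distribution function. It is invariant under permutations of fold 0, since no model is trained on that fold and its points enter only through counts. By Lemma 1, it remains to show that $\mathbb E\,G=\mathrm{id}$ when $z=Z_{n+1}$.

In Algorithm 1, exchange the contents of folds 0 and $l$. This preserves the law of the data, leaves $s_l$ unchanged and replaces $\varphi_l$ by $-\varphi_l$. Since $\Lambda$ is odd, $\mathbb E\,\Lambda\varphi_l=0$.

In Algorithm 2, each of $F_0,\dots,F_{K-1}$ is obtained by training on $K-2$ folds and evaluating on another fold. By exchangeability they all have the same law, so the last two terms of (2) have equal expectations.

For monotonicity, moving the candidate earlier in the order $\succ_{s_l}$ can only increase $W_l$. Likewise, decreasing $\pi_1(z)$ can only increase $F_0$. By part 2 of Lemma 2, $G$ can then only increase. The split p-value $V$ can only decrease, and hence so can $G^{-1}(V)$. $\square$

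### 3.5 Accuracy of Algorithm 1

For $0\le l\le K-1$ and $k\in\{0,l\}$, let
$$B_k^l(u)=\frac1h\#\{i\in I_k:U_l(Z_i)\le u\}-u,$$
where fold 0 contains the actual point $Z_{n+1}$. Fold $k$ is independent of $s_l$, so each of these $2K-1$ functions is a uniform empirical process of size $h$.

For $l\ge1$, let $t_l(u)$ be the $\lfloor2hu\rfloor$-th smallest value of $U_l$ on folds 0 and $l$, with $t_l(u)=0$ if the index is zero. When $z=Z_{n+1}$, we have $2\varphi_l=(B_0^l-B_l^l)\circ t_l$ almost surely. Replacing $Z_{n+1}$ by another candidate moves one step of the walk $W_l$, which changes each of its values by at most 2. Thus, for all $z$,
$$\big\|2\varphi_l-(B_0^l-B_l^l)\circ t_l\big\|\le2/h. \tag{3}$$

Next write $\xi=U_0(z)$. Every companion with $U_0(Z_i)<\xi$ satisfies $Z_i\succ_{s_0}z$, and every companion with $Z_i\succ_{s_0}z$ satisfies $U_0(Z_i)\le\xi$. The values of $U_0$ on fold 0 are almost surely distinct. Thus, for all $z$,
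$$|V_{s_0}(z)-\xi-B_0^0(\xi)|\le2/h. \tag{4}$$

*Proof of Theorem 2.* Let $\varepsilon=\sqrt{\log(4K/\beta)/(2h)}$. By (E1), all $2K-1$ processes have norm at most $\varepsilon$ with probability at least $1-\beta$. Since $G(p(z))=V_{s_0}(z)$, Lemma 2 and (3) then give
$$|p(z)-V_{s_0}(z)|\le\|G-\mathrm{id}\|\le\max_l2\|\varphi_l\|\le2\varepsilon+2/h .$$
By (4), $|V_{s_0}(z)-\xi|\le\varepsilon+2/h$. Adding the two bounds proves the theorem. $\square$

*Proof of Theorem 3.* We write $\approx$ for equality up to $o_P(h^{-1/2})$, uniformly in $u$ and $z$.

*Step 1: a reference score.* Starting from the training sequence of $s_0$, replace folds $1,\dots,K-1$ by independent copies, one at a time. Refit with a new seed after each replacement. Let $s_*$ be the last fit and $U_*$ its oracle p-value. It is independent of all $K$ folds.

Two consecutive training sequences coincide once the replaced fold is deleted. Comparing both fits with a fit on this common subsequence shows that their oracle p-values at $Z$ differ by at most $2\delta$ in expectation. Hence $\mathbb E|U_l(Z)-U_*(Z)|\le2K\delta$ for all $l$. Put
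$$B_k(u)=\frac1h\#\{i\in I_k:U_*(Z_i)\le u\}-u,\qquad\bar B=\frac1K\sum_{k=0}^{K-1}B_k .$$
Then $\bar B$ is a uniform empirical process of size $Kh$.

*Step 2: $B_k^l\approx B_k$ for $k\in\{0,l\}$.* Fix $u$. Given $s_l$ and $s_*$, the variable $h(B_k^l(u)-B_k(u))$ is a sum of $h$ independent centered terms. So, for every $\varepsilon>0$,
$$h\,\mathbb E\big(B_k^l(u)-B_k(u)\big)^2=\Pr\big[\mathbf 1\{U_l(Z)\le u\}\ne\mathbf 1\{U_*(Z)\le u\}\big]\le2\varepsilon+2K\delta/\varepsilon .$$
The left side therefore tends to zero. This proves the claim on any fixed finite grid. Applying (E2) to both processes extends it to $[0,1]$.

*Step 3: the function $G$.* By (E1) for the $2h$ pooled values, $\|t_l-\mathrm{id}\|=o_P(1)$. Hence (3), Step 2 and (E2) give $2\varphi_l\approx B_0-B_l$.

Only pairs with $|u-v|\le4\|\varphi_l\|=o_P(1)$ can contribute a positive value to $e(\varphi_l)$. So (E2) also gives $e(\varphi_l)\approx0$, and $\Lambda\varphi_l\approx\varphi_l$ by Lemma 2. Therefore
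$$G\approx\mathrm{id}+\frac1K\sum_{l=1}^{K-1}(B_0-B_l)=\mathrm{id}+B_0-\bar B .$$

*Step 4: inversion.* Write $p=p(z)$. From $G(p)=V_{s_0}(z)$, (4) and Step 2,
$$p+B_0(p)-\bar B(p)\approx\xi+B_0(\xi).$$
It follows that $\sup_z|p-\xi|=O_P(h^{-1/2})$. By (E2), $B_0(p)\approx B_0(\xi)$ and $\bar B(p)\approx\bar B(\xi)$. The terms in $B_0$ cancel, leaving $p\approx\xi+\bar B(\xi)$.

Finally, the events $\{p\le\alpha\}$ and $\{\xi\le\alpha\}$ can differ only when $|\xi-\alpha|=O_P(h^{-1/2})$. In that range $\bar B(\xi)\approx\bar B(\alpha)$. Since $U_0(Z)$ is uniform, $m(\alpha)=\alpha-\bar B(\alpha)+o_P(n^{-1/2})$. The central limit theorem for $\bar B(\alpha)$ completes the proof. $\square$

### 3.6 Accuracy of Algorithm 2

*Proof of Theorem 4.* Let $e_k=e(F_k-\mathrm{id})$, and let $\bar e$ be the average of $e_1,\dots,e_{K-1}$. By (2) and Lemma 2,
$$\|G-F_0\|\le\hat\kappa+e_0+\bar e .$$
Write $\xi=\pi_1(z)>0$ and $p=p(z)$. The value $G(p)=V_{-\pi_1}(z)$ lies between $F_0(\xi-)$ and $F_0(\xi)$, and every jump of $F_0$ is at most $e_0$. Hence
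$$|F_0(p)-F_0(\xi)|\le\hat\kappa+2e_0+\bar e .$$
The definition of $e_0$ also gives $|F_0(p)-F_0(\xi)|\ge\frac12|p-\xi|-e_0$. Therefore
$$|p-\xi|\le2\hat\kappa+6e_0+2\bar e. \tag{5}$$

Now condition on $\pi_l$, and let $F$ be the distribution function of $\pi_l(Z)$. Then $F_l$ has the law of $(\mathrm{id}+B)\circ F$ for a uniform empirical process $B$. Over an interval of length $\Delta$, the increment of $F$ is within $2\kappa_l$ of $\Delta$. The increment of $F_l$ therefore lies between $\frac12\Delta-\kappa_l-e(B)$ and $\frac32\Delta+3\kappa_l+e(B)$. By Lemma 3, and since the $\kappa_l$ have a common law,
$$\mathbb Ee_l\le3\,\mathbb E\kappa_1+(4\log h+7)/h .$$
The same bound holds for $e_0$ when $z=Z_{n+1}$. Changing $z$ changes every increment of $F_0$, and hence $e_0$, by at most $1/h$. Substituting in (5) proves the theorem. $\square$

*Proof of Corollary 1.* The fit that omits folds $0,l,l'$ can be shared between $\pi_l$ and $\pi_{l'}$, because the proofs for Algorithm 2 do not use independence between the seeds of different $\pi_l$. This leaves $(K-1)+\binom{K-1}2=K(K-1)/2$ fits.

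Consider the event in the definition of $\eta$-accuracy. On it, both $\pi_l$ and $U_l$ are within $\eta$ of $S\circ s_l$. So $\sup_z|\pi_l(z)-U_l(z)|\le2\eta$ and $\kappa_l\le2\eta$. Since $S$ is continuous, the pooled values $S(s_l(Z_i))$ have an empirical distribution function within $\eta$ of $\mathrm{id}$. Each $\pi_l(Z_i)$ is within $\eta$ of the corresponding value, so $\hat\kappa\le2\eta$.

Off this event all these quantities are at most 1. Their expectations are thus at most $3\eta$, and Theorem 4 applies. $\square$

### 3.7 Time Complexity

All models are fitted before any test object is seen. For each candidate, Algorithm 1 evaluates $K$ models, as CV+ does. Each $\varphi_l$ is constant on $2h$ cells, so two sweeps compute its envelopes, which have $O(1)$ linear pieces per cell. Forming and inverting $G$ then takes $O(n\log n)$ arithmetic operations.

## 4 Discussion

### 4.1 The Factor of Two

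The analysis of the jackknife+ [2] arranges the $n+1$ points in a tournament, comparing each pair under the model that omits both. The test point is rejected if its degree is large. In a transitive tournament an $\alpha$ fraction of the points pass the threshold, but cycles allow nearly $2\alpha$. The same factor appears when p-values are averaged [14, 19].

Cycles have no effect on the average degree. We therefore use the comparisons only through linear combinations, which determine how much rejection probability a whole fold receives. The score $s_0$ then decides which points of the fold receive it. The companions are what allows a correction of either sign: it shifts the threshold among their scores.

### 4.2 Related Techniques

The sum in (1) is a control variate. Mean-zero corrections built from fitted models are also the basis of prediction-powered inference [1]. Here the correction must in addition be symmetric in fold 0 and always produce a distribution function. The operator $\Lambda$, built from McShane's envelopes [12], enforces the latter without introducing bias.

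Nested cross-validation was used in [3] to estimate the error of cross-validation. The counting argument in Section 5.2 is a trimmed form of the principle behind the jackknife-minmax [2]. The setting of Section 5 also resembles impartial division [6], where shares must add up exactly although no agent influences its own share. The additive structure in Theorem 5 is analogous to that of impartial rules with few agents.

### 4.3 Randomization and Scope

Apart from tie-breaking and the learner's seeds, our algorithms randomize only through $\tau$, the usual smoothing variable of conformal prediction. With $\tau=1$, the proof of Lemma 1 gives miscoverage $\mathbb E\lfloor hG(\alpha)\rfloor/h\in(\alpha-1/h,\alpha]$.

One could instead use the split p-value of a randomly chosen fold. This is exact too, but each reported p-value keeps the error of a single fold.

Our accuracy statements compare $p$ with the oracle p-value of one fitted model. They do not capture any benefit that CV+ may draw from combining the predictions of several models. Theorem 3 is asymptotic and assumes stability, in the spirit of [7]. Theorems 1, 2 and 4 hold for finite samples and all learners.

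## 5 Lower Bounds

We now ask how few points can be left out. Fix $\alpha\in(0,1)$ and let $N=n+1\ge3$.

A *leave-$k$-out method* receives the training data, a candidate $z$, and the score functions fitted to all subsamples that omit at most $k$ training points. It outputs a probability $q$ of rejecting $z$, which accounts for any internal randomization. The method is *exact* if it rejects $Z_{n+1}$ with probability $\alpha$ for every i.i.d. distribution and every deterministic symmetric learner. The jackknife, the jackknife+, the jackknife-minmax and their randomized variants are leave-one-out methods.

**Theorem 5 (Leave-one-out fits do not suffice).** *Consider any exact leave-one-out method on the sample space $[0,1)$, and let the data be i.i.d. uniform. For every $\varepsilon>0$ there is a learner that always returns the same score $s$, such that*
$$\Pr[Z_{n+1}\text{ is rejected}\mid U_s(Z_{n+1})\le\alpha]\le2\alpha+\varepsilon .$$

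For a consistent method this probability would tend to 1. Split conformal prediction with one calibration point already achieves $2\alpha-\alpha^2$.

**Theorem 6 (Leave-two-out fits suffice).** *Let $\gamma_n>0$ tend to zero. For all large $n$ there is an exact leave-two-out method with the following property. Suppose that the data are i.i.d., that $s_*$ is a nonrandom score for which $s_*(Z)$ has a continuous survival function $S$, and that the fit $s$ on $n-2$ points satisfies*
$$\mathbb E|S(s(Z))-S(s_*(Z))|=o(\gamma_n).$$
*Then $\mathbb E\big|q-\mathbf 1\{U_{s_*}(Z_{n+1})\le\alpha\}\big|\to0$.*

The hypothesis of Theorem 6 holds for the constant learners constructed in the proof of Theorem 5.

### 5.1 Leaving One Point Out

We prove Theorem 5. Fix an integer $M\ge2/\varepsilon$. For $a=1,\dots,M$, define the score $\sigma_a(z)=-((z-a/M)\bmod1)$. The region $R_a=\{z:U_{\sigma_a}(z)\le\alpha\}$ is an arc of length $\alpha$, and each point lies in at most $\alpha M+1$ of these arcs.

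Fix distinct points $z_1,\dots,z_N$. Consider an assignment $\mathbf a$ of a label $a_t\in\{1,\dots,M\}$ to each index and a label $a_{tj}=a_{jt}$ to each pair of indices. It defines a symmetric learner, which returns

* $\sigma_{a_t}$ on the set of all the points except $z_t$;
* $\sigma_{a_{tj}}$ on the set of all the points except $z_t$ and $z_j$;
* $\sigma_1$ on every other input.

Let $q_t(\mathbf a)$ be the probability of rejecting $z_t$ when the other points are the training data, in random order. It depends only on $a_t$ and the labels $a_{tj}$ for $j\ne t$.

Apply exactness to the distribution with masses $w_1,\dots,w_N$ on these points. The rejection probability is a homogeneous polynomial of degree $N$ in $w$, so it must equal $\alpha(w_1+\dots+w_N)^N$. Comparing the coefficients of $w_1\cdots w_N$ gives
$$\sum_tq_t(\mathbf a)=\alpha N\qquad\text{for all }\mathbf a. \tag{6}$$

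Changing $a_t$ can affect only $q_t$, so by (6) it has no effect. Changing $a_{tj}$ can affect only $q_t$ and $q_j$, so it changes them by opposite amounts. These two functions share no other variable, and hence the amount depends only on the old and new values of $a_{tj}$. Therefore
$$q_t(\mathbf a)=c_t+\sum_{j\ne t}f_{tj}(a_{tj}),$$
where $f_{tj}+f_{jt}$ is constant.

Normalize so that $\min f_{tj}=0$. Then $c_t=\min_{\mathbf a}q_t(\mathbf a)\ge0$, and the constant $r_{tj}=f_{tj}+f_{jt}$ equals both $\max f_{tj}$ and $\max f_{jt}$. Equation (6) now reads $\sum_tc_t+\sum_{t<j}r_{tj}=\alpha N$. Hence
$$\sum_t\max_{\mathbf a}q_t(\mathbf a)=\sum_tc_t+2\sum_{t<j}r_{tj}\le2\alpha N. \tag{7}$$

Now take the $z_t$ to be the i.i.d. uniform data. When every label equals $a$, the method receives the same inputs as under the constant learner $\sigma_a$. By exchangeability and (7),
$$\sum_{a=1}^M\Pr_{\sigma_a}[Z_N\text{ is rejected},\,Z_N\in R_a]=\mathbb E\,\frac1N\sum_t\sum_aq_t(a,\dots,a)\,\mathbf 1\{Z_t\in R_a\}\le2\alpha(\alpha M+1).$$
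Some term on the left is therefore at most $\alpha(2\alpha+2/M)$. Dividing by $\Pr[Z_N\in R_a]=\alpha$ proves the theorem. $\square$

### 5.2 Leaving Two Points Out

We prove Theorem 6. Set
$$g=\lfloor\gamma_nn\rfloor,\quad d=1+\sqrt{2gn},\quad b=\lfloor\alpha n-d\rfloor,\quad b'=\lfloor(1-\alpha)n-d\rfloor .$$
Take $n$ large enough that $b,b'\ge0$ and $2g<n-1$. For distinct indices $t,j,l$, let $s_{tjl}$ be the fit on all $N$ points except these three.

For a pair $\{t,j\}$, call the $n-1$ values $s_{tjl}(Z_l)$, $l\notin\{t,j\}$, its *residuals*. Let $\theta^+_{tj}$ be the $(b+1)$-th largest residual and $\theta^-_{tj}$ the $(b'+1)$-th smallest. A member $i$ of the pair is

* *high* in $\{t,j\}$ if $s_{tjl}(Z_i)>\theta^+_{tj}$ for all but at most $g$ indices $l$;
* *low* in $\{t,j\}$ if $s_{tjl}(Z_i)<\theta^-_{tj}$ for all but at most $g$ indices $l$.

With high and low referring to the pair $\{t,j\}$, define
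$$T(t,j)=\mathbf 1\{t\text{ high},\,j\text{ low}\}-\mathbf 1\{t\text{ low},\,j\text{ high}\},\qquad q=\alpha+\frac1n\sum_{j=1}^nT(N,j).$$
Every fit used in $q$ omits the test point and two training points. Since $T$ is antisymmetric and the learner is symmetric, exchangeability gives $\mathbb Eq=\alpha$.

*The value $q$ is a probability.* Let $J$ be the set of $j\le n$ that are high in $\{N,j\}$. List $J$ in nondecreasing order of $\theta^+_{Nj}$. Call a pair $(l,j)$, with $l$ before $j$ in this list, *good* if $s_{Njl}(Z_j)>\theta^+_{Nj}$. Since every $j\in J$ is high, at most $gn$ pairs are not good.

In a good pair, $s_{Njl}(Z_j)>\theta^+_{Nl}$. This value is a residual of $\{N,l\}$, so each $l$ is the first member of at most $b$ good pairs. An element with $i$ successors in the list is thus the first member of at least $(i-b)_+$ pairs that are not good. Hence
$$\tfrac12(|J|-1-b)_+^2\le\sum_{i=0}^{|J|-1}(i-b)_+\le gn,$$
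and $|J|\le b+d\le\alpha n$. Since $T(N,j)=-1$ requires $j\in J$, we get $q\ge0$.

The same argument with the scores negated shows that at most $(1-\alpha)n$ indices $j$ are low in $\{N,j\}$. So $q\le1$, and the method is exact.

*Consistency.* Let $\xi_i=S(s_*(Z_i))=U_{s_*}(Z_i)$. These variables are independent and uniform. Fix $\varepsilon>0$ and a pair $\{N,j\}$. Call $l$ *bad* if $|S(s_{Njl}(Z_i))-\xi_i|>\varepsilon$ for some $i\in\{N,j,l\}$.

All three points are independent of $s_{Njl}$, so the expected number of bad indices is $o(\gamma_nn)$. By Markov's inequality, there are at most $g$ of them with probability tending to 1. Since $\varepsilon$ is arbitrary, $g=o(n)$, $b/n\to\alpha$ and $b'/n\to1-\alpha$, it follows that $S(\theta^\pm_{Nj})\to\alpha$ in probability.

Thus, with probability tending to 1, each $i\in\{N,j\}$ is high and not low if $\xi_i<\alpha-2\varepsilon$, and low and not high if $\xi_i>\alpha+2\varepsilon$. Letting $\varepsilon\to0$ gives
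$$\mathbb E\big|T(N,j)-\mathbf 1\{\xi_N\le\alpha\}+\mathbf 1\{\xi_j\le\alpha\}\big|\to0 .$$
By symmetry, this expectation does not depend on $j$. Averaging over $j$ and using $\frac1n\sum_j\mathbf 1\{\xi_j\le\alpha\}\to\alpha$ in $L^1$ yields $\mathbb E|q-\mathbf 1\{\xi_N\le\alpha\}|\to0$. $\square$

## 6 Conclusion

Cross-validation can be exactly calibrated for every learner with $K$ fits. For stable learners it is then asymptotically as accurate as calibration on a second sample of size $n$. Leave-one-out fits cannot combine exactness with consistency, while leave-two-out fits can at any fixed level. We do not know the least number of omitted points that permits a consistent p-value that is exact at all levels at once.
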